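# Dendritic ratchets: optimal scaling of dynamic range without criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gollo, Kinouchi and Copelli found numerically that variable spike durations give an excitable dendritic tree a phase transition, at which its dynamic range peaks. We ask how large that range can be when the shape of the tree and the durations may be chosen. A tree of $N$ sites that falls silent within $\tau$ steps without input has a dynamic range of at most $10\log_{10}(N\tau)+19$ dB. We prove that this elementary bound is attained up to an additive constant, for $C\log N\le\tau\le N$ and every coupling $0<p_\lambda<1$ except one value near $0.33$. The trees that attain it have symmetric couplings and are not tuned to a critical point. They work as ratchets: refractoriness and a periodic profile of spike durations make activity survive by drifting toward the soma, while it dies out at every fixed place. The same construction approximates any continuous increasing response on a logarithmic input scale, including the Weber–Fechner law, for input rates below a constant. The mean durations do not grow with $N$, but some are very long.

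---

An excitable medium can compress many decades of stimulus intensity into one decade of response. In random networks this compression is strongest at the onset of self-sustained activity [1]. Dendritic trees with stereotyped spikes also compress their input, although they have no such onset [2]. Gollo, Kinouchi and Copelli [3] observed that spikes of variable duration allow excitation to return to the site it came from. Their simulations of Cayley trees then showed a transition, and a gain of up to about 20 dB near it. This leaves open how much more is possible, and whether the best tree is a critical one.

A fair comparison must take speed into account, because a slow system can accumulate weak input for a long time. A limited readout time is known to move the optimum of a network away from criticality [4]. In a linear network of $N$ units with symmetric couplings, the Cauchy–Schwarz inequality limits the gain at one unit to $\sqrt N$ times the slowest decay time. Directed couplings escape this limit, as is familiar from convective instabilities [5] and non-normal neuronal networks [6,7]. They also let activity in the contact process survive by drifting [8]. The model of Ref. [3], however, transmits equally well in both directions across every edge.

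Here we show that spike durations alone can supply the direction. Two adjacent branchlets with different mean durations pass a pulse slightly better one way than the other. The difference comes from the returning activity identified in Ref. [3]. We compute it, amplify it, and build trees whose gain is of order $N$ times their relaxation time.

One-way conduction itself is known in continuous excitable media with asymmetric geometry or heterogeneous coefficients [9,10]. The closest rigorous work on stochastic three-state dynamics that we know concerns the homogeneous chain in continuous time, where survival implies local survival (see Ref. [11] and references therein). Our periodic cable behaves in the opposite way.

## Results

**Model.** We use the automaton of Ref. [3] on a rooted tree. Each site is quiescent, active or refractory, and all sites update in parallel.

- A quiescent site is excited by each active neighbor independently with probability $p=p_\lambda\in(0,1)$, and by external input with probability $p_h=1-e^{-h}$.
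- An active site $v$ turns refractory with probability $p_\delta^v>0$. Otherwise it *holds*, that is, stays active.
- A refractory site turns quiescent with probability $1/2$.

A site is *plain* if $p_\delta^v=1$. We write $q=1-p$.

On a finite tree, the response $F(h)$ is the stationary probability that the root is active. It vanishes at $h=0$ and saturates at $F_{\max}=(1+3p_\delta^0)^{-1}$, where $p_\delta^0$ belongs to the root. The dynamic range is

$$\Delta=10\log_{10}\frac{h_{0.9}}{h_{0.1}},\qquad h_x=\inf\{h:F(h)\ge xF_{\max}\}.$$

The *relaxation time* $\tau$ is the least $t$ such that, for $h=0$ and every initial state, no site is active at time $t$ with probability at least $0.99$. Every tree with $N$ sites obeys (see Methods)

$$\Delta\le10\log_{10}(N\tau)+19. \tag{1}$$

Trees of plain sites with degree at most three are far from this bound. For them $\Delta\le10(1+\log_2p)\log_{10}N+O(1)$ if $p>1/2$, and $\Delta$ is bounded if $p<1/2$.

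**Rectification without external input.** Consider a row of sites $a,b,v_1,\dots,v_\ell$. The *pair* $a,b$ has hold probabilities $\alpha,\beta$, and the other sites are plain. Start with $a$ active and the rest quiescent, and define

$$T_\ell(\alpha,\beta)=p^{-\ell}\,P(v_\ell\text{ is ever active}).$$

Exchanging $\alpha$ and $\beta$ amounts to sending the pulse through the pair the other way.

**Lemma 1.** *For small $\varepsilon=\max(\alpha,\beta)$,*

$$\limsup_{\ell\to\infty}\big|T_\ell(\alpha,\beta)-T_\ell(\beta,\alpha)-\kappa\,\alpha\beta(\beta-\alpha)\big|=O(\varepsilon^4),$$

*where*

$$\kappa=\frac{p^4q\,(2+15q+12q^2-21q^3-56q^4)}{8(1+q)(1+3q)(1+7q)}. \tag{2}$$

By Descartes' rule of signs, $\kappa$ vanishes at exactly one coupling in $(0,1)$, namely $p_*\approx0.3326$. The preferred direction reverses there. For any other coupling, the small bias can be amplified into a drift.

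**Theorem 1.** *Let $p\ne p_*$ and $\zeta>0$. There is a periodic profile $p_\delta^v$ on the infinite line with the following property. With $h=0$ and one suitable site active in a quiescent line, activity survives forever with probability at least $1-\zeta$. Yet for some $c>0$, almost surely, at all large times $t$ every active site lies at least $ct$ to the right of the starting point.*

Refractoriness is essential here. Without it, reversing paths of activity shows that $x$ activates $y$ at time $t$ with the same probability as $y$ activates $x$, whatever the durations. On a periodic line, moving $d$ periods to the left is then as likely as moving $d$ periods to the right.

**Response to external input.** A tree made of such cables collects input from all of its branches and then clears itself. This saturates Eq. (1).

**Theorem 2.** *Let $p\ne p_*$. There are a constant $C$ and five values of $p_\delta$, depending only on $p$, with the following property. Whenever $N\ge2$ and $C\log N\le\tau_0\le N$, some tree with at most $N$ sites, degree at most three and these values of $p_\delta$ has*

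$$\tau\le\tau_0,\qquad \Delta\ge10\log_{10}(N\tau_0)-C.$$

*Apart from the root, $p_\delta^v$ is a periodic function of the distance from $v$ to the root.*

In particular, a tree can have $\Delta\ge10\log_{10}(N\log N)-C$ and still fall silent in $O(\log N)$ steps. This is the same order of time that a plain Cayley tree needs.

A large $\Delta$ does not by itself imply a graded response, since $F$ could be flat between two distant steps. However, the shape of the response can also be prescribed.

**Theorem 3.** *Let $p\ne p_*$ and $0<\zeta<1$. Let $\varphi:(-\infty,1]\to[0,1]$ be continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. There are constants $K,C,h_0>0$ and five values of $p_\delta$ with the following property. For all large $N$ and $C\log N\le\tau_0\le N$, some tree with at most $N$ sites and these values of $p_\delta$ has $\tau\le\tau_0$ and*

$$\left|F(h)-\varphi\!\left(\frac{\log(hN\tau_0)}{\log(N\tau_0)}\right)\right|\le\zeta\qquad\text{for all }0<h\le h_0.$$

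*Its root has $K$ neighbors, and all other degrees are at most three.*

The choice $\varphi(x)=\max(x,0)$ gives a logarithmic response, to accuracy $\zeta$, over all but a bounded number of the decades allowed by Eq. (1).

All three theorems remain true, for the same graphs, when each transmission, hold and recovery probability is perturbed separately by at most a small constant. That constant does not depend on $N$.

## Discussion

Reference [3] locates the best coupling for a Cayley tree with a given profile of durations, and our results do not contradict that finding. They show what happens when shape and profile are also free. For relaxation times between $C\log N$ and $N$, and $p\ne p_*$, no tree can beat a ratchet by more than a constant number of decibels, whether it is critical or not. The ratchet achieves this on an open set of parameters, and with arbitrarily unreliable transmission.

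Returning activity thus has a second role. Besides permitting self-sustained activity, it breaks reciprocity. Each input that takes hold grows into a burst, and the burst is carried to the root and absorbed there. Sensitivity is then set by the sum of all distances to the root, while relaxation is set by the largest one.

These are existence results, and the constants are far from physiological. The bias in Eq. (2) is weak, so our trees have long unbranched segments and some very long spikes. We do not know whether Eq. (1) can be saturated with mean durations of at most ten steps, or with one duration throughout the tree. We have not treated $p=p_*$, where the leading term of the bias vanishes.

## Methods

**Coins and chains.** Each time step carries independent coins. There is a transmission coin for each ordered pair of neighbors, and a hold, a recovery and an input coin for each site. The coins at time $t$ determine the step from $t$ to $t+1$. A site *fires* when it passes from quiescent to active.

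A *chain* is a sequence of active sites at consecutive times, in which each step is a hold or a successful transmission to a quiescent neighbor. Every active site can be traced back along a chain to an input or to the initial state.

A site active at $t$ is not quiescent at $t+1$, so no chain takes consecutive steps $u\to v\to u$. Hence a chain runs straight through a row of plain sites. It also cannot stay in a pair for two consecutive steps without a hold.

**Upper bounds.** The probability of any input during $\tau$ steps is at most $hN\tau$, so $F(h)\le hN\tau+0.01$. Since $F_{\max}\ge1/4$, we get $h_{0.1}\ge0.015/(N\tau)$.

In the stationary state the root is refractory with probability $2p_\delta^0F$. Balancing its firing rate gives $p_\delta^0F\ge p_h(1-F-2p_\delta^0F)$, and therefore $F/F_{\max}\ge4/(3+1/p_h)$. Thus $h_{0.9}\le\ln(13/4)$, and Eq. (1) follows.

If all sites are plain, chains never turn back. Then $F(h)\le h\sum_vp^{d(v)}$, where $d(v)$ is the distance to the root. For degree at most three this sum is $O(N^{1+\log_2p})$ if $p>1/2$, and $O(1)$ if $p<1/2$.

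**Transmission through a pair.** We prove Lemma 1. The site $v_1$ never excites $b$, so the pair evolves on its own. Let $A$ be the set of times at which $b$ is active, and put

$$\Psi(A)=p^{-\ell}P(v_\ell\text{ ever fires}\mid A)\le|A|.$$

Then $T_\ell=E\Psi(A)$. A history with $j$ holds lasts at most $2j+2$ steps, and $j$ or more holds occur with probability at most $(C\varepsilon)^j$. Histories with four or more holds therefore contribute $O(\varepsilon^4)$, uniformly in $\ell$. In all other histories $v_1$ fires at most twice.

A plain site recovers in time to fire again after $s\ge3$ steps with probability $g_s=1-2^{2-s}$. Suppose that $v_1$ fires twice, $s$ steps apart. The second pulse reaches $v_\ell$ while the first does not with probability $p^{\ell-1}q\sum_{j=0}^{\ell-2}(pg_s)^j$. As $\ell\to\infty$, the second pulse thus adds the weight $w_s=q/(1-pg_s)$ relative to a single pulse:

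$$w_3=\frac{2q}{1+q},\qquad w_4=\frac{4q}{1+3q},\qquad w_5=\frac{8q}{1+7q}.$$

All coefficients below are given in this limit.

The site $b$ fires at least once with probability $p/(1-q\alpha)$. Call the time of its first firing $0$. A first spike of length $d\le3$ has $\Psi=(1-q^d)/p$. For $d=4$ there is an additional $pg_3w_3$. To third order, the first spike therefore contributes

$$\frac{p}{(1-q\alpha)(1-q\beta)}+\frac{p^2w_3}{2}\beta^3. \tag{3}$$

With at most three holds, $b$ can fire again in two ways. In the first, $a$ holds three times and excites $b$ twice during one spike. This adds $\frac12p^2(q+pg_3w_3)\alpha^3=\frac12p^2w_3\alpha^3$. Its sum with Eq. (3) is symmetric in $\alpha,\beta$.

In the second way, activity returns. First $b$ holds while $a$ recovers, and then excites $a$. Next $a$ holds while $b$ recovers, and then excites $b$. This history has probability $\frac14p^3\alpha\beta(1-\alpha)(1-\beta)$ and gives $A=\{0,1,4\}$. A third hold can matter in four places:

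| Extra hold | Relative probability | $A$ |
|---|---|---|
| $a$, before it first excites $b$ | $q\alpha$ | $\{0,1,4\}$ |
| $b$, while $a$ fails to recover or to fire | $(\frac12+q)\beta$ | $\{0,1,2,5\}$ |
| $a$, while $b$ fails to recover or to fire | $(\frac12+q)\alpha$ | $\{0,1,5\}$ |
| $b$, in its second spike | $\beta$ | $\{0,1,4,5\}$ |

A return in which both sites are active together before the second firing of $b$ needs at least four holds. Returns therefore add

$$\frac{p^3\alpha\beta}{4}\Big[(1-\alpha-\beta+q\alpha)X_0+(\tfrac12+q)(\beta X_1+\alpha X_2)+\beta X_3\Big]. \tag{4}$$

The increments $X_i$ are found by conditioning on the first firing of $v_1$:

$$\begin{aligned}
X_0&=\Psi\{0,1,4\}-\Psi\{0,1\}=pg_4w_4+pqg_3w_3+q^2,\\
X_1&=\Psi\{0,1,2,5\}-\Psi\{0,1,2\}=pg_5w_5+pqg_4w_4+pq^2g_3w_3+q^3,\\
X_2&=\Psi\{0,1,5\}-\Psi\{0,1\}=pg_5w_5+pqg_4w_4+q^2,\\
X_3&=\Psi\{0,1,4,5\}-\Psi\{0,1,4\}=p(g_5-pg_4)w_5+pq(g_4-pg_3)w_4+q^3.
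\end{aligned}$$

Subtracting Eq. (4) with $\alpha,\beta$ exchanged gives

$$\kappa=\frac{p^3}{4}\Big[(\tfrac12+q)(X_1-X_2)+X_3-qX_0\Big]
=\frac{p^4q}{4}\left[\frac{1+6q}{1+7q}-\frac{2pq}{1+3q}-\frac{q(1+4q)}{2(1+q)}\right],$$

which is Eq. (2). ∎

From now on $p\ne p_*$. Fix small $\alpha,\beta$, one twice the other, with $\kappa(\beta-\alpha)>0$. Write $T_+=T_\ell(\alpha,\beta)$ and $T_-=T_\ell(\beta,\alpha)$. Both are at least $p$, and there is $\rho>1$ with $T_+\ge\rho T_-$ for all large $\ell$.

**Transmission through a link.** A *spacer* is a path of $\ell$ edges whose interior sites are plain. A *link* joins a distal end $x$ to a proximal end $y$ through $n+1$ spacers alternating with $n$ pairs. Each pair has its $\alpha$-site on the distal side. The direction from $x$ to $y$ is *inward*. Put

$$\sigma=p^\ell,\qquad W=\ell^4,\qquad h_0=\sigma^{n+2}.$$

We always assume $h\le h_0$. The notation $o(\cdot)$ refers to $\ell\to\infty$ with the other parameters fixed.

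A *ray* is a sequence of $\ell$ transmission coins that cross a spacer in one direction at consecutive times. It is *open* if all of them succeed. Distinct rays are open independently, each with probability $\sigma$.

Pulses emitted by $x$ can block each other, so the distal spacer $x,u_1,\dots,u_\ell$ needs separate treatment. Call a time $s$ a *reset* if, for all $1\le r\le\ell^2+2$ and $1\le j<\ell$, one of the following holds:

- one of the first $j$ coins of the inward ray starting at $s-r$ fails;
- $u_j$ has a successful recovery coin in $[s-r+j+1,\,s+j-2]$.

Choose $R\ge2$ with $\sum_{r>R}\sum_{j\ge1}p^j2^{2-r}\le1/2$. Requiring the first coin to fail for each $r\le R$ shows that a reset has probability at least $c_0=q^R/2$. Resets at times $\ell^2+3$ apart are independent.

The link is *clean at $t$* if the following hold in the window $[t-3W,t+3W]$:

1. At most $n+1$ open rays start.
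2. No interior site has a successful input coin.
3. In any $\ell^2$ consecutive steps, each site, ends included, has a successful recovery coin, and each pair has two consecutive steps with no successful hold coin.
4. There is a reset in $[t-W,t]$.

The first condition fails with probability at most $(14(n+1)W\sigma)^{n+2}$, and the second with probability $O(\ell^5h_0)$. The last two fail with probability $O(e^{-c\ell^2})$. Hence

$$P(\text{not clean at }t)=o(\sigma^{n+1}/W). \tag{5}$$

We now define an event $E_t$, using the actual coins but no input. Run the distal spacer alone from time $t-W$, with its interior initially quiescent, $x$ kept active and $u_\ell$ kept quiescent. Require that the pulse leaving $x$ at time $t$ crosses it. This needs an open ray at $t$, and it is guaranteed by that ray together with a reset at $t$ and condition 3. Its probability is thus $c_\ell\sigma$, with $c_0/2\le c_\ell\le1$ for large $\ell$.

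Next put $t_1=t+\ell$. For $i=1,\dots,n$, *stage $i$* runs the system of Lemma 1 on the $i$th pair and the following spacer, starting at $t_i$. Require that its last site fires, and call the first such time $t_{i+1}$. These requirements make up $E_t$. They use disjoint coins, so

$$J:=P(E_t)=c_\ell\,\sigma^{n+1}T_+^n.$$

We also need cruder events $E_t^+$ and $E_t^-$, for the inward and outward directions. Number the pairs in the direction of travel. Require an open ray at $t$ in the first spacer, and success in stages $1,\dots,n-1$. In stage $n$, require only that an open ray of the last spacer starts from the pair while its exit site is active. Since $E|A|$ is bounded,

$$P(E_t^+)\le C_0J,\qquad P(E_t^-)\le C_0\rho^{-n}J, \tag{6}$$

with $C_0$ independent of $n$ and $\ell$. The events $E_t^\pm$ use only coins from time $t$ on. None of the three events uses hold or input coins of the ends. When the link is clean at $t$, all three are determined within the window.

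**Lemma 2.** *Let $\ell$ be large and the link clean at $t$. The following hold whatever happens outside the link.*

*(a) No chain stays in the interior for $W$ consecutive steps of the window.*

*(b) If a chain leaves one end at time $t$ and crosses the link, then $E_t^+$ or $E_t^-$ occurs, according to its direction.*

*(c) Let $x$ be active throughout $[t-W,t]$. If $E_t$ occurs, then $t_{n+1}<t+W$ and $y$ is active at some time in $[t-W,t_{n+1}]$. Conversely, if a chain leaves $x$ at $t$ and crosses the link, and $y$ is inactive from $t-W$ until it arrives, then $E_t$ occurs.*

*Proof.* By condition 3, a chain spends at most $\ell^2+1$ steps on each visit to a pair. In $W$ steps it would traverse more than $n+1$ open rays. This proves (a). Similarly, each successful stage lasts at most $\ell^2+\ell+1$ steps.

A crossing chain supplies one open ray in each spacer, and so does $E_t$. By condition 1 there are no others. Let $t_i$ be the time at which the ray leading into pair $i$ ends.

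Any activity in that pair during $[t-2W,t+2W]$ traces back to an open ray. Hence the pair is inactive during $[t-2W,t_i)$, and can be excited from outside only at $t_i$. By condition 3 it is quiescent just before $t_i$. Once excited, it therefore evolves exactly as in stage $i$.

The following spacer is also quiescent at $t_i$ and evolves as in stage $i$, provided its far end is inactive from $t-W$ until $t_{i+1}$. For $i<n$ we have just shown that this is so. This proves (b).

For (c), we may assume that $y$ is inactive during $[t-W,t_{n+1})$. Then stage $n$ is reproduced as well, and only the distal spacer remains. It receives no pulses from the first pair before $t_1$. Take a reset $s\in[t-W,t]$. By the definition of a reset and condition 3, each $u_j$ is quiescent at time $s+j-1$, both in the actual process and in the run defining $E_t$. The two processes therefore agree on the pulses leaving $x$ during $[s,t]$. Both claims follow. ∎

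**Construction of the trees.** A *skeleton* is a rooted tree whose root has $K$ daughters and whose other vertices, called *relays*, have at most two. Replace each edge by a link, and let $\Lambda$ be the number of edges in a link. Set

$$p_\delta=\delta^2J\ \text{ at relays},\qquad p_\delta^0=J/\theta\ \text{ at the root}.$$

The parameters are chosen in the following order:

1. Fix $K$, $0<\theta\le1$ and $0<\eta\le1/(100K)$.
2. Take $\delta$ small, depending on $K$ and $\eta$.
3. Take $n$ with $C_0\rho^{-n}\le\delta^4$.
4. Take $\ell$ large.

Informally, one spike of a relay then sends about $\delta^{-2}$ pulses across a link inward, and at most about $\delta^2$ outward. All estimates below are uniform in the skeleton and in $h\le h_0$.

A *branch* consists of one link at the root and everything beyond it, excluding the root. Its *first relay* is the one nearest the root. Depths are measured from the root in links, and the *height* is the largest depth.

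**Drift and relaxation.** Divide time into blocks of length $M=\lceil\delta^{-3}/J\rceil$. The *position* of a chain is the last skeleton vertex it has visited. If it has visited none, its position is the distal end of the link containing it. Its positions $x_0,\dots,x_m$ at the boundaries of $m$ successive blocks form its *itinerary*. The *progress* is the depth of $x_0$ minus the depth of $x_m$. We assume that the process has already run for two blocks.

**Lemma 3.** *Fix a skeleton vertex $x_0$ and $m\ge1$ successive blocks. The probability that some chain has an itinerary from $x_0$ with progress at most $m/2$ is at most $\eta^m$. This includes chains that start from $x_0$ during the first block, provided $x_1\ne x_0$.*

*Proof.* A *cut* for a vertex $x$ in block $j$ is a time $t$ in that block, at least $W$ from its boundaries, with two properties. The hold coin of $x$ fails at $t$, and no open ray of a link at $x$ starts in $[t-W,t+W]$.

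Call $(x,j)$ *bad* if there is no such cut, or if some link at $x$ is not clean or has $E_t^-$ at some time $t$ in blocks $j-1,j$. Equations (5) and (6) give

$$P\big((x,j)\text{ bad}\big)\le e^{-1/\delta}+2(K+3)\delta+o(1)\le C\delta.$$

These events have finite-range dependence. Any $B$ distinct pairs $(x,j)$ are therefore all bad with probability at most $(C\delta)^{cB}$, where $c,C$ depend only on $K$.

If $x_j=x_{j-1}$, *charge* the pair $(x_j,j)$. Otherwise, charge $(x,j)$ for the distal end $x$ of every link traversed outward on the shortest path from $x_{j-1}$ to $x_j$.

All charged pairs are bad. Indeed, by Lemma 2(a,b), an outward crossing completed in block $j$ makes both ends of its link bad. This also covers a position that leaves a vertex and returns to it within the block. If instead the position stays at $x$ throughout the block, the chain remains in $x$ and the interiors of its links. If those links are clean, the chain cannot pass a cut, because it would traverse an open ray within $W$ steps of it.

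Suppose the itinerary has $I$ inward traversals, $O$ outward traversals and $B$ charges. Then $O\le B$ and $m\le I+B$. If $I-O\le m/2$, it follows that $B\ge m/4$ and $I+O+m\le8B$. Listing the traversals and block boundaries in order shows that there are at most $(K+4)^{8B}$ such itineraries. The probability is thus at most

$$\sum_{B\ge m/4}(K+4)^{8B}(C\delta)^{cB}\le\eta^m$$

for small $\delta$. ∎

A skeleton of height $H$ has at most $1+K2^H$ vertices, and no chain progresses by more than $H$. Taking $m=2H$ gives

$$\tau\le(2H+2)M. \tag{7}$$

Now consider a branch with $\nu$ relays, height $H$ and first relay $y$. In the stationary state,

$$P(y\text{ active})\le2h\Lambda\nu HM+3\eta. \tag{8}$$

To see this, trace a chain back from $y$ for $2H$ blocks. The first term bounds the probability of any input to the branch during that time. Without such input, the chain either stays in the branch throughout or visits the root. The former has probability at most $2^H\eta^{2H}\le\eta$. In the latter case, start the chain at its last visit to the root, and count blocks from the one in which it next reaches $y$. Its progress is negative, so this has probability at most $\sum_{m\ge1}\eta^m\le2\eta$.

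**Amplification.** We use a standard comparison with oriented percolation and a contour argument [12].

**Lemma 4.** *Let $S$ be the sum of the depths of the relays in a branch with first relay $y$. In the stationary state,*

$$P(y\text{ active})\ge1-\eta-e^{-hS/4}. \tag{9}$$

*Proof.* Use shorter blocks $[iM',(i+1)M')$, with $M'=\lceil\delta^{-1}/J\rceil$. For a relay $x$, call $(x,i)$ *good* if:

- all hold coins of $x$ succeed in blocks $i-1$ and $i$;
- $x$ has a successful recovery coin in the first half of block $i-1$;
- for some $t$ whose window lies in block $i$, the link from $x$ to its mother is clean at $t$ and $E_t$ occurs.

For $W$ consecutive values of $t$, the events in the last item are disjoint, since each specifies the only open ray of the distal spacer. Their union has probability $(1-o(1))WJ$. Such unions are independent when shifted by multiples of $8W$. Hence $(x,i)$ fails to be good with probability at most $2\delta+e^{-1/(9\delta)}+o(1)\le C\delta$. Goodness has finite-range dependence and does not involve the input coins of relays.

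A *good path* is a sequence of good points in which each step advances one block and either stays at the same relay or moves to its mother. By Lemma 2(c) and the first item, activity at block boundaries propagates along good paths. Moreover, if $(x,i)$ is good and the input coin of $x$ succeeds at time $iM'-1$, then $x$ is active at $iM'$. Either it was already active during block $i-1$ and has held, or it has recovered and now fires.

Let $x$ lie $d$ links beyond $y$, and let $d\le e\le3d/2$ be an integer. We claim that

$$P\big(\text{a good path joins }(x,-d-e)\text{ to }(y,0)\big)\ge1-\eta/2. \tag{10}$$

Represent moves by east steps and stays by north steps, in the rectangle with opposite corners $(0,0)$ and $(d,e)$. Suppose the origin is good but the far corner cannot be reached. Then a self-avoiding dual contour separates the reachable set from that corner. It runs from the left or top side to the bottom or right side, with the reachable set on its right. Each of its south or east steps has a point that is not good on its left.

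Let $k$ be the length of the contour. The number of south and east steps minus the number of other steps is nonnegative, unless the contour joins the left side to the right side. In that case it is at least $d-e\ge-k/2$. So at least $k/4$ steps go south or east, and at least $k/8$ points are not good.

There are at most $Ck3^k$ contours of length $k$, because each starts within distance $k$ of one of the two corners or has $k\ge d$. The failure probability is at most $C\delta+\sum_kCk3^k(C\delta)^{ck}$. This proves Eq. (10) for small $\delta$.

There are at least $S/2$ starting points $(x,-d-e)$. By Markov's inequality, with probability at least $1-\eta$ at least half of them are joined to $(y,0)$. Their input coins are independent of goodness, and all fail with probability at most $e^{-hS/4}$. ∎

**Readout at the root.** Let $y_1,\dots,y_K$ be the first relays, and put $P_i=P(\text{root inactive},\ y_i\text{ active})$ in the stationary state.

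**Lemma 5.** $F=\theta\sum_iP_i+o(1)$.

*Proof.* The root ends spikes at rate $FJ/\theta$, so it also fires at that rate. We show that this rate is $J\sum_iP_i+o(J)$.

For the lower bound, suppose that at time $t-W$ the root is inactive and $y_i$ is active, and that $E_t$ occurs in link $i$. By independence this has probability $JP_i$. Require also that:

- all links at the root are clean at $t$;
- $y_i$ holds throughout $[t-W,t]$;
- in the window, the root has no input and its other links have no open ray.

The first requirement removes probability $o(J)$, by Eq. (5). The other two fail with probability $o(1)$ independently of $E_t$, so they also remove only $o(J)$. The root now has no way to fire between $t-W$ and $t_{n+1}$, and by Lemma 2(c) it fires at $t_{n+1}$. Different $(i,t)$ give different firings, because the open rays in the window determine $i$ and $t$.

For the upper bound, discard firings caused by input to the root. Discard also those within $2W$ of a time at which one of its links is not clean. Both kinds have rate $o(J)$. By Lemma 2(a), every other firing traces back within $W+1$ steps to the root or to some $y_i$.

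A return to the root needs a failed hold coin of the root and an open ray in that interval. These are independent, so returns have rate $O(W^2J\sigma)=o(J)$.

A crossing that leaves $y_i$ at time $t$ needs $E_t^+$. This event is independent of the history up to $t$ and of the root's hold coins. The probability that $y_i$ fires in $(t-W,t]$, or that a hold coin of the root fails in $[t-W,t+W]$, is $O(WJ)$. By Eq. (6), such crossings have rate $o(J)$.

In all remaining crossings, $y_i$ is active throughout $[t-W,t]$ and the root is inactive from $t-W$ until the arrival. Lemma 2(c) then gives $E_t$, so their rate is at most $JP_i$. ∎

Call a branch *on* if its first relay is active with probability at least $1-4\eta$, and *off* if that probability is at most $4\eta$. Suppose at least $j$ branches are on and all but at most $j'$ are off. For large $\ell$, Lemma 5 gives

$$f_j-5K\eta\le F\le f_{j'}+5K\eta,\qquad f_j=\frac{\theta j}{1+\theta j}. \tag{11}$$

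**Proof of Theorem 1.** Take the infinite line as the skeleton, with inward meaning to the right, and take $\eta\le\zeta$. Start from one active relay. The proofs of Lemma 3 and Eq. (10) apply unchanged.

Equation (10) holds for every $d$, so activity survives forever with probability at least $1-\eta$. Only finitely many positions are possible at time $2M$. By Lemma 3 and the Borel–Cantelli lemma, almost surely, for all large $m$, every chain that lasts $m$ further blocks has progressed by more than $m/2$ links. A chain is always within one link of its position, and moves at most $M$ sites during a block. The drift follows. ∎

**Proof of Theorem 2.** Take $K=\theta=1$ and $\eta=0.01$. For large $\ell$ we have $F_{\max}\ge0.9$, while Eq. (11) gives $F\le0.55$ for all $h\le h_0$. Thus $h_{0.9}\ge h_0$. If $20/S\le h_0$, Eq. (9) shows that the branch is on at $h=20/S$, so $F\ge0.45$ there. Therefore, for every skeleton,

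$$\Delta\ge10\log_{10}(h_0S/20). \tag{12}$$

If $20/S>h_0$, this inequality is trivial.

A *broom* $(L,\nu)$ is a path of $L$ relays followed by a balanced binary tree of $\nu$ relays. It has $S\ge L\nu$ and $H\le L+\log_2\nu+1$. Choose

$$\nu=\left\lfloor\frac{N}{3K\Lambda}\right\rfloor,\qquad L=\left\lfloor\frac{\tau_0}{\max(3K\Lambda,\,8M)}\right\rfloor. \tag{13}$$

If $C\log N\le\tau_0\le N$ with $C$ large, then $1\le L\le\nu$ and the tree has at most $N$ sites. Equation (7) gives $\tau\le\tau_0$. Since $S$ is at least a constant times $N\tau_0$, Eq. (12) completes the proof. ∎

**Proof of Theorem 3.** We combine branches with staggered sensitivities, an idea used for ensembles of networks in Ref. [13]. Take $\theta=\zeta/3$, $K=\lceil\theta^{-2}\rceil$ and $\eta=\zeta/(100K)$. Successive values $f_j$ differ by at most $\theta$, and $f_K\ge1-\theta$. Choose $0<x_1<\dots<x_K<1$ with $\varphi(x_j)=f_j$.

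With $L,\nu$ from Eq. (13), let branch $j$ be the broom $(\lceil L^{1-x_j}\rceil,\lceil\nu^{1-x_j}\rceil)$. The bounds on size and relaxation time hold as before. For this branch, both $S$ and the product of the number of relays with the height equal $(N\tau_0)^{1-x_j}$, up to factors $O(\log N)$.

Write $h=(N\tau_0)^{x-1}\le h_0$, and fix $\gamma>0$ smaller than all gaps between the $x_j$. By Eqs. (8) and (9), for large $N$, branch $j$ is on if $x\ge x_j+\gamma$ and off if $x\le x_j-\gamma$.

Suppose exactly $j$ of the thresholds are at most $x$. Then at least $j-1$ branches are on, and all but at most $j+1$ are off. Equation (11) gives $|F-f_j|\le\theta+5K\eta$. Since $|\varphi(x)-f_j|\le\theta$, we conclude that $|F-\varphi(x)|\le\zeta$. ∎

**Perturbed parameters.** Suppose each transmission, hold and recovery probability is changed by at most $h_0$. Couple every perturbed coin to its original so that they differ with probability at most $h_0$. Add to the definition of a clean link that none of these coins differs in the window, ends included.

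Equation (5) still holds, and Lemma 2 is unchanged. The values of $p_\delta$ at the relays and the root change only by factors $1+o(1)$, because $h_0=o(J)$. The estimates in Lemmas 3–5, and hence the three theorems, are unaffected.
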